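\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uc}{\underline{c}}

\title{\bf A Short Proof of the Error Bound for\\ Deep Transfer $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
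Chai, Chen and Fan (2025) bound the error of a two-step neural network algorithm for transfer $Q$-learning in finite-horizon Markov decision processes. We give a short proof of their bound. It consists of one deviation inequality on a finite net, the least-squares identity, and one scalar recursion, and it needs no symmetrization, chaining or peeling. Dependence between stages is handled by conditioning on the later part of each trajectory. The argument removes two polynomial factors in the horizon and gives a constant that does not depend on the horizon. The original statement does not restrict how the pilot estimator may use the target data. Our theorem accounts for such use by one explicit term. This term vanishes when the pilot and its weights are fitted on source trajectories, and it is absorbed when the target is a fixed fraction of the sample. Two examples show that the statement is false in general without it.
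\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), the task of interest often has few trajectories while related tasks have many. \citet{CCF} proposed re-weighted targeting (RWT) for this situation. Working backward in time, their algorithm fits a large pilot network to re-weighted source responses and then corrects it with a small network fitted to the target. Their main result, Theorem 8, says that the target sample has to pay only for the small network.

The original proof splits each response into bias and variance, invokes two empirical process lemmas that rest on chaining and peeling, and moves repeatedly between empirical and population norms. Its delicate point is that the large network depends on the target sample through the later stages of the algorithm. Covering the large class on the target sample would cost the whole benefit of transfer.

Our proof rests on two observations. First, the transition densities are bounded above and below, so the future of a trajectory says little about its present. Functions chosen from the future therefore obey the same deviation inequality as fixed functions. Second, both regressions at a given stage inherit the \emph{same} error function from the next stage. Centering them at this function lets the two bounds be chained in population norms. The mean and the fluctuation of the inherited error then give the two summands of the growth constant $\kappa$.

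The statement needs one qualification. If the pilot may use the current target observations freely and the target fraction tends to zero, the original bound is false (Proposition~\ref{prop:false}). We therefore prove a bound for every version of the algorithm, with a term that measures this use (Theorem~\ref{thm:main}), and deduce the original bound in Corollary~\ref{cor:orig}. Remark~\ref{rem:same} describes the case that we do not settle.

\subsection{Related Works and Distinctions of this Work}

\noindent\textbf{Transfer learning in RL and regression.}
The model, the algorithm and the form of the bound are due to \citet{CCF}. We know of no other proof of their theorem. \citet{CZCY} extend RWT to online learning with kernels. \citet{Ren} study the single-stage analogue for deep networks. When the two steps share data, their bound loses a factor equal to the inverse target fraction, and they conjecture that this is an artifact of the proof. Our first example shows that, for the exact least-squares estimators considered here, some loss is real.

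\smallskip\noindent\textbf{Least squares and fitted value iteration.}
Deriving an oracle inequality with leading constant near one from a Bernstein-type bound on a net is classical; see \citet[Chapter 11]{GKKW} and \citet{SH}. Dependence between stages is usually treated by using fresh data or by covering the class of value functions \citep{MS,JYW}. On the target sample we do neither.

\smallskip\noindent\textbf{Adaptive data analysis.}
We borrow from \citet{Dwork} and \citet{Jung} the idea of conditioning on what an algorithm has seen and comparing the posterior law of the data with the prior. Here the two-sided bound on the transition density plays the role of differential privacy.

\subsection{Organization}
Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. Complete proofs follow in the supplementary material.

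\section{Transfer $Q$-Learning with DNN Approximation}\label{sec:model}

\subsection{Transfer Reinforcement Learning}

The state space is $[0,1]^d$, there are $J$ actions, the horizon is $T$, and the discount factor is $\gamma\in[0,1]$. Task $0$ is the target and tasks $1,\dots,K$ are the sources. Write $X_t=(S_t,A_t)$. In task $k$, the action is drawn from a policy $\pi_t^{(k)}(\cdot\mid S_t)$, the pair $(R_t,S_{t+1})$ depends on the past only through $X_t$, and $S_{t+1}$ has density $\rho_t^{(k)}(X_t,\cdot)$. Put $\omega_t^{(k)}=\rho_t^{(0)}/\rho_t^{(k)}$.

The \emph{pool} consists of $n$ independent labelled trajectories; $n$ is $n_{\mathcal M}$ in \citet{CCF}. Each receives label $k$ with probability $\upsilon_k$ and is then drawn from task $k$. The \emph{target sample} has $n_0$ trajectories, where $3\le n_0\le n$. Two designs appear in \citet{CCF}, and we treat both.
\begin{itemize}
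\item \emph{Separate} (their Algorithm 1): $\upsilon_0=0$, and the target sample is independent of the pool.
\item \emph{Merged} (the display of the network estimator in their Section 3.1): the target sample is the part of the pool with label $0$. Statements then refer to the event $n_0\ge3$.
\end{itemize}
Let $\PP^{\agg}$ and $\PP^{(0)}$ be the laws of a pool trajectory and a target trajectory. With $V_{T+1}^*=0$ and $V_t^*=\max_aQ_t^*(\cdot,a)$, define
\begin{align*}
Q_t^*(x)&=\EE^{(0)}\big[R_t+\gamma V_{t+1}^*(S_{t+1})\mid X_t=x\big],\\
Q_t^{\agg}(x)&=\EE^{\agg}\big[R_t+\gamma\,\omega_t^{(k)}(X_t,S_{t+1})V_{t+1}^*(S_{t+1})\mid X_t=x\big],
\end{align*}
where $k$ is the random label. We write $\|\cdot\|_0$ and $\|\cdot\|_{\agg}$ for the $L_2$ norms under the two laws of $X_t$, the stage being clear from the context.

\subsection{Transfer Backward-Inductive $Q$-Learning}

Let $\omega_{t,i}$ be the true ratio at the $i$-th pool transition, let $\hat\omega_{t,i}$ be any estimate of it, and put $\hat\Omega(t)=n^{-1}\sum_i(\hat\omega_{t,i}-\omega_{t,i})^2$. Starting from $\hat V_{T+1}=0$, the algorithm computes, for $t=T,\dots,1$,
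\begin{align*}
\hat Q_t^p&\in\arg\min_{g\in\calG_1}\sum_{i\in\text{pool}}\big(R_{t,i}+\gamma\hat\omega_{t,i}\hat V_{t+1}(S_{t+1,i})-g(X_{t,i})\big)^2,\\
\hat\delta_t&\in\arg\min_{g\in\calG_2}\sum_{i\in\text{target}}\big(R_{t,i}+\gamma\hat V_{t+1}(S_{t+1,i})-\hat Q_t^p(X_{t,i})-g(X_{t,i})\big)^2,
\end{align*}
and sets $\hat Q_t=\hat Q_t^p+\hat\delta_t$ and $\hat V_t=\max_a\hat Q_t(\cdot,a)$. All choices are assumed measurable.

\subsection{Deep Neural Networks}\label{sec:nets}

Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be bounded. The hierarchical composition model $\calH(d,l,\mathcal P)$ consists of the coordinate functions when $l=0$. For $l\ge1$ it consists of the functions $g(f_1,\dots,f_p)$ with $f_i\in\calH(d,l-1,\mathcal P)$, where $(\beta,p)\in\mathcal P$ and $g$ lies in a fixed H\"older ball of order $\beta$. Its smoothness index is $\gamma^*=\min_{\mathcal P}\beta/p$.

Like \citet{CCF}, we use the approximation theorem of \citet{FG}: \emph{for each such model there is a constant $c$ such that, for every member $f$ and integer $N\ge2$, some ReLU network of depth at most $c$, width at most $cN$ and weights bounded by $cN^c$ is within $cN^{-2\gamma^*}$ of $f$ uniformly on $[0,1]^d$.}

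Fix two models $\calH_1,\calH_2$ with indices $\gamma_1<\gamma_2$, and a sufficiently large integer $c_0$ depending on them. With $(m_1,m_2)=(n,n_0)$, put
\[
\eps_j^2=\Big(\frac{J\log m_j}{m_j}\Big)^{\frac{2\gamma_j}{2\gamma_j+1}},
\qquad
N_j=c_0\Big\lceil\Big(\frac{m_j}{J\log m_j}\Big)^{\frac1{4\gamma_j+2}}\Big\rceil .
\]
A member of $\calG_j$ has, for each action, one ReLU network of depth $c_0$ and width $N_j$, with weights bounded by $m_j^{c_0}$ and output truncated to $[-c_0,c_0]$. In particular $\calG_2\subset\calG_1$.

\section{Theoretical Results with DNN Approximation}\label{sec:theory}

\subsection{Error Bounds for RWT Transfer Deep $Q$-Learning}

The following conditions hold at every stage.

\begin{assumption}[Reward Similarity]\label{as:first}
For every action $a$, $Q_t^{\agg}(\cdot,a)\in\calH_1$ and $(Q_t^{\agg}-Q_t^*)(\cdot,a)\in\calH_2$.
\end{assumption}

\begin{assumption}[Transition Boundedness]
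For every task, $0<\Upsilon_1\le\rho_t^{(k)}\le\Upsilon_2$. We put $\Upsilon=\Upsilon_2/\Upsilon_1$.
\end{assumption}

\begin{assumption}[Coverage and Covariate Shift]\label{as:cov}
For every action, $\PP^{\agg}(A_t=a\mid S_t)\ge\uc>0$. The density of the law of $X_t$ under $\PP^{\agg}$ with respect to its law under $\PP^{(0)}$ lies in $[\eta,1/\eta]$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:last}
$|Q_t^*|\le1$, and $\EE[e^{|R_t|/b_0}\mid X_t]\le2$ under both laws.
\end{assumption}

These are Assumptions 3, 4(i) and 5--7 of \citet{CCF}, together with a tail condition on rewards. The latter is weaker than the sub-Gaussian noise that their proof uses.

\begin{definition}[Leakage]
Let $\calF_t$ be generated by the labels, the source trajectories, any auxiliary data independent of both samples, and stages $t,\dots,T$ of the target trajectories. The algorithm has \emph{leakage at most $\Lambda$} if, for each $t$, the pilot $\hat Q_t^p$ is uniformly within $1/n_0$ of a member of an $\calF_{t+1}$-measurable list of at most $e^\Lambda$ functions in $\calG_1$.
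\end{definition}

Thus the use of later target stages is free. Every version of the algorithm has finite leakage, because the list can be a net of $\calG_1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:first}--\ref{as:last} hold, let the leakage be at most $\Lambda$, and put $\kappa=\frac{\gamma^2}{\uc}\big(1+\frac{\Upsilon^2}{\eta^2}\big)$. In either design, with probability at least $1-6Te^{-u}$, for all $t\le T$,
\begin{equation}\label{eq:main}
\|\hat Q_t-Q_t^*\|_0^2\le C\max\{\kappa,1\}^{T-t}
\Big(\eps_2^2+\frac{\eps_1^2}{\eta}+\frac{\gamma^2}{\eta}\max_{t\le\tau\le T}\hat\Omega(\tau)+\frac{u}{\min\{n_0,\eta n\}}+\frac{\Lambda}{n_0}\Big).
\end{equation}
The constant $C$ depends only on $\calH_1,\calH_2,c_0,b_0$ and $\Upsilon$.
\end{theorem}

Theorem 8 of \citet{CCF} asserts that, with probability at least $1-7Te^{-u}$, for all $t\le T$,
\begin{multline}\label{eq:orig}
\|\hat Q_t-Q_t^*\|_0^2\le C(T-t+1)\max\{\kappa,1\}^{T-t}\\
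\times\Big(\eps_2^2+\frac{\eps_1^2}{\eta}+\frac{\gamma^2T^2}{\eta}\max_{t\le\tau\le T}\hat\Omega(\tau)+\frac{u}{\min\{n_0,\eta n\}}\Big).
\end{multline}
We have written $T-t+1$ for their $T-t$, which vanishes at the last stage.

\begin{corollary}\label{cor:orig}
Under Assumptions \ref{as:first}--\ref{as:last}, assertion \eqref{eq:orig} holds in each of the following cases, even without the factors $T-t+1$ and $T^2$.
\begin{enumerate}
\item[(i)] The design is separate, each $\hat\omega_t$ is $\calF_{t+1}$-measurable, and each minimizer is a function of the data of its own regression. The ratio $n/n_0$ may be arbitrarily large.
\item[(ii)] The design is separate, the weights and minimizers are arbitrary, and $C$ may also depend on an upper bound for $\eta n/n_0$.
\item[(iii)] The design is merged, the weights and minimizers are arbitrary, and $C$ may also depend on $\upsilon_0$.
\end{enumerate}
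\end{corollary}

Case (i) includes $\hat\omega\equiv1$, known ratios, and ratios fitted from the sources and held-out target trajectories. In all cases the same trajectories are reused at every stage.

\begin{remark}[Technique distinctions]
Lemma~\ref{lem:dev} below, which we prove in full, takes the place of both empirical process lemmas quoted by \citet{CCF}. It also supplies a missing step. Their Lemma 16 compares empirical and population norms of $\hat Q_t^p$ and $\hat V_{t+1}$ on the target sample at the price of the entropy of $\calG_2$. However, both functions involve $\calG_1$ and depend on that sample. Finally, the original recursion multiplies an unspecified constant at each stage, whereas ours yields the base $\kappa$ itself.
\end{remark}

\subsection{Necessity of the Leakage Term}

\begin{proposition}\label{prop:false}
For the networks of Section~\ref{sec:nets}, no constant independent of $n/n_0$ and $\upsilon_0$ makes \eqref{eq:orig} true in general. It can fail
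(a) in the merged design, with exact weights and for every choice of minimizers, and
(b) in the separate design, when the weights and minimizers are unrestricted.
\end{proposition}

\begin{remark}[Ratios fitted on the same target sample]\label{rem:same}
Algorithms 3 and 4 of \citet{CCF} build $\hat\omega_t$ from networks fitted to the stage-$t$ target transitions. Take the separate design, with minimizers chosen as in (i). Suppose these networks have $p$ parameters in all, each stored with $O(\log n_0)$ bits. The proof of (i) then gives $\Lambda=O(p\log n_0)$, so $\Lambda/n_0$ is just the usual stochastic error of the ratio fits. For unrounded parameters and $n_0\ll\eta n$, we obtain only \eqref{eq:main} with $\Lambda=O(n\eps_1^2)$. We neither prove nor refute \eqref{eq:orig} for these particular estimators in that regime.
\end{remark}

\section{Conclusion}\label{sec:conc}

Once one conditions on the future of each trajectory, the error bound for RWT transfer $Q$-learning follows from a finite union bound and the least-squares identity. The networks enter only through their approximation error and the size of a net. The proof also shows which data reuse is harmless: the pilot may depend freely on later target observations, while dependence on the observations used to correct it can destroy consistency.

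\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Appendix~\ref{app:not} fixes notation. Appendix~\ref{app:proof} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:orig}. Appendix~\ref{app:false} gives the counterexamples.

\section{Notations}\label{app:not}

We write $P_mf$ for a sample mean and $Pf$ for the mean at a fresh observation, with any fitted functions held fixed. The constant $C$ may change from line to line. Since $|\hat Q_t-Q_t^*|\le2c_0+1$, we may assume $u\ge1$ and $\eps_1,\eps_2\le1$; otherwise the claim is empty or trivial. We need two properties of the networks, both in the uniform norm.
\begin{itemize}
\item[(N1)] $\calG_j$ has a $1/m_j$-net of log-cardinality $H_j\le CJN_j^2\log m_j\le Cm_j\eps_j^2$.
\item[(N2)] $\calG_1$ approximates $Q_t^{\agg}+\mu$ within $C\eps_1$ for every constant $|\mu|\le1$, and $\calG_2$ approximates $Q_t^*-Q_t^{\agg}$ within $C\eps_2$.
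\end{itemize}
For (N1), round the $O(JN_j^2)$ parameters: at fixed depth the output is $m_j^{C}$-Lipschitz in them. For (N2), apply the approximation theorem and shift or negate the output layer.

\section{$Q^*$ Error Bounds with DNN Approximation}\label{app:proof}

In the first lemma, $Z$ stands for the present of a trajectory and $W$ for its future. A constant $W$ gives the ordinary i.i.d.\ case.

\begin{lemma}\label{lem:dev}
Let $(Z_i,W_i)_{i\le m}$ be i.i.d.\ copies of $(Z,W)$. Suppose that the law of $Z$ given $W$ has a density $\psi(\cdot,W)\le\Upsilon$ with respect to the law $P$ of $Z$. Let $X$ and $\xi$ be functions of $Z$ with $\EE[e^{|\xi|/b}\mid X]\le2$. Consider pairs of functions $h(X),q(Z)$ bounded by $b$, and let a list of at most $e^H$ such pairs be chosen as a function of $W_1,\dots,W_m$. For $\alpha>0$ and $u\ge1$, with probability at least $1-2e^{-u}$, every pair uniformly within $b/m$ of a listed pair satisfies
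\[
(P_m-P)[h(\xi+q)]\le\alpha Ph^2+C\,\frac{H+u}{m},\qquad C=C(\alpha,b,\Upsilon).
\]
\end{lemma}

\begin{proof}
Put $G=2b+|\xi|$. To a listed pair $(h_0,q_0)$ attach $f=h_0(\xi+q_0)+bG/m$. A pair within $b/m$ of it satisfies $f-2bG/m\le h(\xi+q)\le f$. Up to an error $C/m$, it therefore suffices to bound $(P_m-P)f$. Let $0<\lambda\le1/(4b^2)$. Since $|f|\le(|h_0|+b/m)G$ and $\lambda|f|\le1+|\xi|/(2b)$, conditioning on $X$ gives
\begin{equation}\label{eq:v}
v_f:=P[f^2e^{\lambda|f|}]\le C(b)\,(Ph^2+1/m).
\end{equation}

Given $W_1,\dots,W_m$, the list is fixed and the $Z_i$ are independent with densities $\psi_i=\psi(\cdot,W_i)$. From $e^x\le1+x+x^2e^{|x|}$, the conditional mean of $e^{\lambda f(Z_i)}$ is at most $\exp\{\lambda P(\psi_if)+\lambda^2\Upsilon v_f\}$. Put $\bar\psi=m^{-1}\sum_i\psi_i$. By Markov's inequality and a union bound, with probability at least $1-e^{-u}$ every listed $f$ satisfies
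\[
P_mf\le P(\bar\psi f)+\lambda\Upsilon v_f+\frac{H+u}{\lambda m}.
\]

It remains to replace $\bar\psi$ by $1$. The $\psi_i-1$ are independent centered vectors in $L_2(P)$ of norm at most $\sqrt\Upsilon$. Thus $F=\|\bar\psi-1\|_{L_2(P)}$ has mean at most $\sqrt{\Upsilon/m}$, and changing one $W_i$ changes $F$ by at most $2\sqrt\Upsilon/m$. The bounded differences inequality \citep{McD} gives $\PP(F>\EE F+x)\le e^{-mx^2/(2\Upsilon)}$. Hence $F^2\le6\Upsilon u/m$ with probability at least $1-e^{-u}$. Since $P[(\bar\psi-1)f]\le\lambda v_f+F^2/(4\lambda)$, on both events
\[
(P_m-P)f\le2\lambda\Upsilon v_f+\frac{H+3\Upsilon u}{\lambda m}.
\]
Insert \eqref{eq:v} and take $\lambda$ small.
\end{proof}

The error inherited from the next stage is
\[
\beta_t(x)=\gamma\int\rho_t^{(0)}(x,s)\,(\hat V_{t+1}-V_{t+1}^*)(s)\,ds,\qquad\beta_T=0.
\]

\begin{lemma}\label{lem:ls}
For each $t$, with probability at least $1-6e^{-u}$,
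\begin{align}
\|\hat Q_t^p-Q_t^{\agg}-\beta_t\|_{\agg}^2&\le\tfrac32\inf_{g\in\calG_1}\|g-Q_t^{\agg}-\beta_t\|_{\agg}^2+C\Big(\eps_1^2+\gamma^2\hat\Omega(t)+\frac un\Big),\label{eq:pilot}\\
\|\hat Q_t-Q_t^*-\beta_t\|_0^2&\le\tfrac32\inf_{g\in\calG_2}\|\hat Q_t^p+g-Q_t^*-\beta_t\|_0^2+C\Big(\eps_2^2+\frac{\Lambda+u}{n_0}\Big).\label{eq:debias}
\end{align}
\end{lemma}

\begin{proof}
In each regression the fit $\hat g$ minimizes $P_m(Y+D-g)^2$, where
\[
\begin{array}{lll}
\text{pool:}&Y=R_t+\gamma\omega_t\hat V_{t+1}(S_{t+1}),&D=\gamma(\hat\omega_t-\omega_t)\hat V_{t+1}(S_{t+1});\\[3pt]
\text{target:}&Y=R_t+\gamma\hat V_{t+1}(S_{t+1})-\hat Q_t^p(X_t),\quad&D=0.
\end{array}
\]
With the fitted functions held fixed, the regression function $f$ of $Y$ on $X_t$ is $Q_t^{\agg}+\beta_t$ in the pool and $Q_t^*+\beta_t-\hat Q_t^p$ in the target. In the pool, $P_mD^2\le C\gamma^2\hat\Omega(t)$.

For any competitor $g$, put $h=\hat g-g$, $\alpha=1/50$ and $U=h\,\{Y-(g+\hat g)/2+\alpha h/2\}$. Optimality and $2hD\le\alpha h^2+D^2/\alpha$ give $0\le2P_mU+P_mD^2/\alpha$. On the other hand, $2PU=\|g-f\|^2-\|\hat g-f\|^2+\alpha Ph^2$, with norms in $L_2(P)$. Therefore
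\begin{equation}\label{eq:basic}
\|\hat g-f\|^2-\|g-f\|^2\le2(P_m-P)U+\alpha Ph^2+P_mD^2/\alpha.
\end{equation}

\emph{Pool.} Here $U=h(R_t+q)$, and $(h,q)$ depends in a Lipschitz way on four members of $\calG_1$, namely $g,\hat g,\hat Q_{t+1}^p$ and $\hat\delta_{t+1}$. Lemma~\ref{lem:dev} applies with $W$ constant and $H=4H_1$.

\emph{Target.} Condition on the labels, the sources and the auxiliary data; the target trajectories remain i.i.d. Split
\[
U=h\,\{R_t+\gamma\hat V_{t+1}(S_{t+1})\}+h\,\{-\hat Q_t^p-(g+\hat g)/2+\alpha h/2\}.
\]
For the first term take $Z=(X_t,R_t,S_{t+1})$ and $\xi=R_t$, and let $W$ be stages $t+2,\dots,T$. For the second take $Z=X_t$ and $\xi=0$, and let $W$ be stages $t+1,\dots,T$. Each term involves at most three members of $\calG_2$ and one pilot, $\hat Q_{t+1}^p$ or $\hat Q_t^p$ respectively. The leakage list of that pilot is a function of the $W_i$, so $H=\Lambda+3H_2$ suffices.

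To check the density condition, note that $\psi=1$ if $W$ is empty. Otherwise, by the Markov property, $W$ depends on $Z$ only through its first state. The density of that state given $Z$ lies in $[\Upsilon_1,\Upsilon_2]$, and hence so does its marginal density. Bayes' formula gives $\psi\le\Upsilon$.

These three applications of Lemma~\ref{lem:dev} fail with total probability at most $6e^{-u}$. Otherwise, in both regressions and for all $g$, the right side of \eqref{eq:basic} is at most $5\alpha Ph^2+C\{(H+u)/m+P_mD^2\}$. Now $5\alpha Ph^2\le\frac15(\|\hat g-f\|^2+\|g-f\|^2)$. Rearrange and use (N1).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Work on the event that Lemma~\ref{lem:ls} holds at all stages. Fix $t$, let $\bar\eps^{\,2}$ be the sum in parentheses in \eqref{eq:main}, and put $e_\tau=\sqrt\eta\,\|\hat Q_\tau-Q_\tau^*\|_{\agg}$ for $t\le\tau\le T$, with $e_{T+1}=0$.

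\emph{The inherited error.} Let $\nu$ be the density of $S_{\tau+1}$ in the pool. Let $\mu$ and $\sigma$ be the mean and standard deviation of $\gamma(\hat V_{\tau+1}-V_{\tau+1}^*)$ under $\nu$; both are $0$ if $\tau=T$. Since $|\hat V-V^*|^2\le\sum_a|\hat Q-Q^*|^2(\cdot,a)$, coverage gives
\begin{equation}\label{eq:ms}
\mu^2+\sigma^2\le\frac{\gamma^2}{\uc\,\eta}\,e_{\tau+1}^2\le\kappa e_{\tau+1}^2.
\end{equation}
As a mixture of transition densities, $\nu$ lies in $[\Upsilon_1,\Upsilon_2]$. So $L=\rho_\tau^{(0)}(x,\cdot)/\nu$ lies in $[1/\Upsilon,\Upsilon]$ and has mean $1$ under $\nu$. Expanding $\EE_\nu[(\Upsilon-L)(L-1/\Upsilon)]\ge0$, as in \citet{BD}, yields
\[
\operatorname{Var}_\nu L\le(\Upsilon-1)^2/\Upsilon\le\tfrac4{27}\Upsilon^2=:\zeta^2.
\]
Since $\beta_\tau(x)-\mu$ is the covariance of $L$ and $\gamma(\hat V_{\tau+1}-V_{\tau+1}^*)$, we obtain $\|\beta_\tau-\mu\|_\infty\le\zeta\sigma$.

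\emph{One step.} Suppose $\sqrt\kappa\,e_{\tau+1}\le1$, so that $|\mu|\le1$. Insert the approximants of (N2) in \eqref{eq:debias} and \eqref{eq:pilot}. By Assumption~\ref{as:cov}, passing from either norm to the other costs a factor $\eta^{-1/2}$, so
\[
\|\hat Q_\tau-Q_\tau^*-\beta_\tau\|_0
\le\sqrt{\frac3{2\eta}}\,\|\hat Q_\tau^p-Q_\tau^{\agg}-\beta_\tau\|_{\agg}+C\bar\eps
\le\frac{3\zeta\sigma}{2\sqrt\eta}+C_1\bar\eps
\]
for a constant $C_1$. Add $\|\beta_\tau\|_\infty\le|\mu|+\zeta\sigma$, and apply Cauchy--Schwarz with \eqref{eq:ms}. With $\theta^2=26/27$, this gives
\begin{align}
e_\tau&\le\sqrt\eta\,\Big(|\mu|+\frac{5\zeta\sigma}{2\eta}\Big)+C_1\bar\eps\le\theta\sqrt\kappa\,e_{\tau+1}+C_1\bar\eps,\label{eq:rec}\\
\|\hat Q_\tau-Q_\tau^*\|_0&\le|\mu|+\frac{5\zeta\sigma}{2\sqrt\eta}+C_1\bar\eps\le\sqrt{2\kappa}\,e_{\tau+1}+C_1\bar\eps.\label{eq:out}
\end{align}
Here we used $(5\zeta/2)^2=\frac{25}{27}\Upsilon^2$ and $\eta\le1\le\Upsilon$, which imply $1+\frac{25}{27}\frac{\Upsilon^2}{\eta^2}\le\frac{26}{27}\big(1+\frac{\Upsilon^2}{\eta^2}\big)$ and $1+\frac{25}{27}\frac{\Upsilon^2}{\eta}\le\frac{2\Upsilon^2}{\eta}$.

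\emph{Induction.} Put $B_\tau=C_1(1-\theta)^{-1}\max\{\kappa,1\}^{(T-\tau)/2}\,\bar\eps$. If $B_t>1$, then \eqref{eq:main} follows from $|\hat Q_t-Q_t^*|\le2c_0+1$. Let $B_t\le1$. If $e_{\tau+1}\le B_{\tau+1}$, then $\sqrt\kappa\,e_{\tau+1}\le B_\tau\le1$, and \eqref{eq:rec} gives $e_\tau\le\theta B_\tau+(1-\theta)B_\tau=B_\tau$. Starting from $e_{T+1}=0$, we reach $\sqrt\kappa\,e_{t+1}\le B_t$. Then \eqref{eq:out} gives $\|\hat Q_t-Q_t^*\|_0\le3B_t$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:orig}]
For (i), suppose more generally that $\hat\omega_t$ is $\calF_t$-measurable and belongs to an $\calF_{t+1}$-measurable list of size at most $e^\Lambda$. By backward induction $\hat Q_t$ is $\calF_t$-measurable. The pilot is a function of the sources, $\hat Q_{t+1}$ and $\hat\omega_t$, so the leakage is at most $\Lambda$. In case (i), $\Lambda=0$.

By (N1) we can always take $\Lambda=H_1$. Then $\Lambda/n_0\le C(\eta n/n_0)\,\eps_1^2/\eta$, which proves (ii). In (iii), the bound is trivial if $u>\upsilon_0n/8$. Otherwise the binomial Chernoff bound gives $n_0\ge\upsilon_0n/2$ except with probability $e^{-\upsilon_0n/8}\le e^{-u}$, and the same estimate applies.
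\end{proof}

\section{Counterexamples}\label{app:false}

\begin{proof}[\bf Proof of Proposition~\ref{prop:false}]
Take $d=J=K=1$, $T=2$ and $u=5$, so that \eqref{eq:orig} is claimed with probability above $0.9$. Let all states be independent and uniform; thus $\Upsilon=\eta=\uc=1$. All rewards below are constants in $[0,1]$, and the assumptions hold. Limits are in probability as $n\to\infty$. Define
\[
\varphi_w(s)=\sum_{i\in\text{target}}\max\{0,\,1-|s-S_{1,i}|/w\}.
\]
This needs $3n_0$ ReLU units with weights at most $2/w$. Suppose that $n_0=O(\log n)$, that $n^{-2}\le w\le1$, and that the target states are more than $w$ apart. Then $\varphi_w\in\calG_1$ for large $n$, $0\le\varphi_w\le1$, and $\varphi_w=1$ at each target state.

(a) Let $\gamma=0$, $\upsilon_0=(\log n)/n$ and $R_2=0$. Let $R_1=1$ in the target and $R_1=0$ in the source. Then $Q_1^*=1$ and $Q_1^{\agg}=\upsilon_0$. With probability tending to one, no other initial state is within $w=n^{-2}$ of a target initial state. In that case $\varphi_w$ has zero loss on the pool. So every pilot interpolates the pool, and every $\hat\delta_1$ vanishes on the target sample. Lemma~\ref{lem:dev}, with $W$ constant, $\xi=0$, $h=-q=\hat\delta_1$ and $\alpha=1/2$, gives $\|\hat\delta_1\|_0\to0$. By \eqref{eq:pilot}, $\|\hat Q_1^p\|_0\to0$. Hence $\|\hat Q_1-Q_1^*\|_0\to1$, while the right side of \eqref{eq:orig} tends to $0$.

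(b) Let $\gamma=1$ and $n_0=\lceil\log n\rceil$, and let $R_1=0$ and $R_2=1$ in both tasks. Then $Q_t^*=Q_t^{\agg}=1$. At stage $2$ take exact weights and the minimizers $\hat Q_2^p=1$, $\hat\delta_2=0$. At stage $1$ take $\hat\omega_{1,i}=1-\varphi_w(S_{1,i})$ with $w=n_0^{-3}$. With probability tending to one, the target states are more than $w$ apart. Then $\|\varphi_w\|_0^2\le n_0w\to0$, so $\hat\Omega(1)\to0$ and the right side of \eqref{eq:orig} tends to $0$. Both $\hat Q_1^p=1-\varphi_w$ and $\hat\delta_1=1$ have zero loss. They give $\hat Q_1-Q_1^*=1-\varphi_w$, whose norm tends to $1$.
\end{proof}

\end{document}
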